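\documentclass[10pt,journal,letterpaper,twocolumn]{IEEEtran}
\usepackage{amsmath,amssymb,cite}
\newtheorem{thm}{Theorem}
\newtheorem{lem}[thm]{Lemma}
\newtheorem{cor}[thm]{Corollary}
\newenvironment{pf}{\begin{IEEEproof}}{\end{IEEEproof}}
\newcommand{\R}{\mathbb R}
\newcommand{\C}{\mathbb C}
\newcommand{\eps}{\varepsilon}
\newcommand{\re}{\operatorname{Re}}
\title{Stability Is $\forall\R$-Complete and Decay Rates Are\\Undecidable in Dissipative Quadratic Systems}
\author{Claude}
\date{Autonomous unpublished manuscript}
\begin{document}
\maketitle

\begin{abstract}
Deciding local or global asymptotic stability is $\forall\R$-complete for the whole class of quadratic systems with an energy-conserving nonlinearity and a linear part that does not increase energy. The same holds for polynomial systems supplied with a non-strict global Lyapunov polynomial. LaSalle's condition can involve exponentially many Lie derivatives, but we show that it is determined by a scaling limit of the derivatives of order at most the dimension. This criterion also makes observability of control-affine polynomial systems and controllability of driftless polynomial systems $\forall\R$-complete. Decay rates behave differently. For every integer $k\geq3$ we construct globally asymptotically stable members of the quadratic class, in a dimension depending only on $k$, whose worst-case energy has exact order $t^{-1/5}$ or $t^{-1/(2k)}$, and no algorithm decides which. Hence no algorithm approximates the decay exponent on this class within a constant factor. All inputs have rational coefficients.
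\end{abstract}

\section{Introduction}
Galerkin models of unforced flows have the form
\begin{equation}\label{eq:class}
\dot z=Az+B(z),\quad z^\top B(z)=0,\quad A+A^\top\preceq0,
\end{equation}
with $B$ homogeneous quadratic. We call such systems \emph{dissipative}. The energy $E=\|z\|^2/2$ never increases. When the damping misses some directions, global asymptotic stability (GAS) depends on whether the dynamics keeps moving energy out of them.

With solution map $\Phi_t$, the worst retained energy fraction and its \emph{decay exponent} are
\[
M_t=\max_{\|z\|=1}\|\Phi_t(z)\|^2,\qquad \nu=\liminf_{t\to\infty}\frac{-\log M_t}{\log t}.
\]
Bhattacharjee \cite{source} treats the subfamily $\dot x=-Dq(x)^\top y$, $\dot y=2q(x)-y$, with $q$ a homogeneous quadratic map. There GAS is $\forall\R$-complete, GAS implies $M_t=O(1/t)$, and estimating $M_t$ is NP-hard. That analysis uses the fact that every motion losing no energy is an equilibrium, which fails in the full class \eqref{eq:class}. We ask how hard it is, in the full class, to decide whether the energy decays and how fast.

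\subsection{Related work}
LaSalle's principle \cite{lasalle} reduces stability to the absence of nonzero trajectories in an algebraic set. This can be decided by computing Lie derivatives until their ideal stabilizes \cite{lzz,gerbet}. Novikov and Yakovenko \cite{ny} bound the length of that chain. Gabrielov \cite{gabrielov} bounds finite contact orders and degrees of nonholonomy by a single exponential in the dimension. These bounds give tests with at least exponentially many equations; we know of no earlier test of polynomial size. Sontag \cite{sontag} compared the complexity of accessibility and controllability for bilinear systems. Clemente \cite{clemente} gives a doubly exponential identity test for power series defined by polynomial differential systems.

The closest ideas to our criterion are the deformations of low-order Lie derivatives in \cite{gabrielov,binyamini} and deformation to the normal cone \cite{fulton}. We remove small parameters by the methods of Koiran \cite{koiran} and of B\"urgisser and Cucker \cite{bc}. Replacing several fields by one generic input follows \cite{sussmann,gabrielov}.

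Without a Lyapunov function, stability of polynomial fields is undecidable \cite{korda,sll}. We reduce from the theorem of Shevchenko, Liu and Liu \cite{sll}, but every system we produce is GAS. The construction draws on dissipative quadratization \cite{cai}, Darlington's lossless networks with one resistor \cite{darlington}, Tao's quadratic circuits \cite{tao}, and the sensitivity of delayed bifurcations to imperfections \cite{erneux}.

\subsection{Contributions}
We characterize the points whose trajectories stay in an algebraic set in $n$-space using Lie derivatives of order at most $n$ (Theorem~\ref{thm:criterion}). Deciding whether such a point exists is $\exists\R$-complete (Theorem~\ref{thm:etr}). Consequently, stability in the class \eqref{eq:class}, or with any given non-strict Lyapunov polynomial, is no harder than in the subfamily of \cite{source} (Theorem~\ref{thm:stability}). Observability and driftless controllability have the same complexity (Corollary~\ref{cor:control}). In these classifications the upper bounds are the new part.

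We then show that the decay exponent of a GAS system \eqref{eq:class} cannot be approximated within any constant factor, whatever the running time (Theorem~\ref{thm:rate}). These examples have large dimension and a nonsymmetric matrix $A$.

\subsection{Preliminaries and notation}
Norms are Euclidean, and LAS means local asymptotic stability. For a field $F$ with $F(0)=0$, a \emph{non-strict Lyapunov polynomial} $V$ is positive definite and radially unbounded, with $\dot V\leq0$ everywhere. We write $f\asymp g$ when $f/g$ lies between positive constants for large $t$.

Input polynomials may be given by division-free arithmetic circuits with rational constants. Formulas are first-order formulas over $\R$, and $\C^n$ is identified with $\R^{2n}$. One existential variable per gate turns circuits into quadratic equations. A formula is \emph{short} if it is constructed in polynomial time and has a bounded number of quantifier blocks. The class $\exists\R$ contains the problems with polynomial-time many-one reductions to the truth of existential sentences, and $\forall\R$ contains their complements. Deciding whether a polynomial has a real zero is $\exists\R$-complete \cite{ss}. Both classes lie in PSPACE \cite{canny}, and a recent preprint places them in the counting hierarchy \cite{openai}.

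We use three facts about semialgebraic sets \cite{vdd}. Witnesses of a semialgebraic condition can be chosen semialgebraically. A semialgebraic map on an open set is $C^1$ outside a closed semialgebraic subset with empty interior. Such a subset lies in the zero set of a nonzero polynomial.

\section{Invariant sets and rescaled derivatives}
Let $F$ be a polynomial field and $g$ a polynomial in $n$ variables. Put $g_0=g$, $g_{j+1}=Dg_j\,F$ and
\[
W=\{z\in\C^n:g_j(z)=0\text{ for all }j\geq0\}.
\]
By analyticity, $z\in W$ exactly when $g$ vanishes along the solution through $z$. This list of equations cannot be cut to polynomial length. For $\dot z_i=z_{i+1}^2$ $(i<n)$ and $\dot z_n=1$, the coordinate $z_1$ vanishes to order exactly $2^n-1$ along the solution from the origin.

We look instead at the region where $g_0,\dots,g_n$ are small. For $\eps>0$ let
\[
J_\eps(z)=\bigl(z,\ g_0(z)/\eps,\dots,g_{n-1}(z)/\eps\bigr)\in\C^{2n}.
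\]
For $X\subseteq\C^n$, let $\mathcal T(X)$ consist of the pairs $(c,\eps)\in\C^n\times(0,\infty)$ such that
\begin{equation}\label{eq:tube}
c=\pi J_\eps(z),\qquad |g_j(z)|\leq\eps\quad(0\leq j\leq n)
\end{equation}
for some $z\in X$ and some map $\pi$ selecting $n$ of the $2n$ coordinates. A \emph{cylinder} is a set $U\times(0,\eps_0)$ with $U$ an open ball and $\eps_0>0$; its center is that of $U$. A set is \emph{thick} if it contains a cylinder.

\begin{lem}\label{lem:cylinder}
For every nonzero real polynomial $P(c,\eps)$ there is a nonzero polynomial $P_0(c)$ such that each point with $P_0\neq0$ is the center of a cylinder on which $P$ has no zero.
\end{lem}
\begin{pf}
Write $P=\eps^a\widetilde P$ with $a$ maximal, take $P_0=\widetilde P(\cdot,0)$, and use continuity of $\widetilde P$.
\end{pf}

\begin{thm}[Invariance criterion]\label{thm:criterion}
Let $X\subseteq\C^n$ be compact and semialgebraic. If $W$ meets the interior of $X$, then $\mathcal T(X)$ is thick. If $\mathcal T(X)$ is thick, then $W$ meets $X$.
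\end{thm}
\begin{pf}
Let $z^0\in W\cap\operatorname{int}X$. By Hilbert's basis theorem, $g_{K+1}=\sum_{j\leq K}a_jg_j$ for some $K\geq n$ and polynomials $a_j$. Let $\Gamma\subseteq\C^{n+K+2}$ be the closure of the graph
\[
\{(z,w,\eps):\eps\neq0,\ w_j=g_j(z)/\eps\ \ (0\leq j\leq K)\}.
\]
It is an irreducible variety of dimension $n+1$, and it equals the graph where $\eps\neq0$. It contains $(z^0,0,\eps)$ for every $\eps\neq0$, hence also $(z^0,0,0)$. By Krull's principal ideal theorem, $\Gamma_0=\Gamma\cap\{\eps=0\}$ has an irreducible component $Z$ of dimension $n$ through this point.

Consider the polynomial system
\[
\dot z=F(z),\quad \dot w_j=w_{j+1}\ (j<K),\quad \dot w_K=\sum_{j\leq K} a_j(z)w_j,
\]
with $\dot\eps=0$. Its local flow preserves the graph, hence $\Gamma$ and $\Gamma_0$. It preserves $Z$ near every point lying on no other component of $\Gamma_0$. The system is therefore tangent to $Z$ and defines a derivation $\partial$ of the function field $\C(Z)$.

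The subfield $\mathbb K$ generated over $\C$ by $z_1,\dots,z_n$ is stable under $\partial$. Let $\ell$ be the least index such that $w_\ell$ is algebraic over $\mathbb K(w_0,\dots,w_{\ell-1})$. Since $\dim Z=n$, we have $\ell\leq n$. Differentiating the minimal polynomial of $w_\ell$ gives $\partial w_\ell\in\mathbb K(w_0,\dots,w_\ell)$. This field is thus stable under $\partial$, contains every $w_j$, and equals $\C(Z)$. It follows that $w_0,\dots,w_{\ell-1}$ and some $n-\ell$ of the $z_i$ form a transcendence basis. The corresponding coordinate map $\pi:Z\to\C^n$ has finite fibers on a nonempty Zariski-open subset.

Such subsets are dense in the Euclidean topology. Choose $\xi$ in this subset, on no other component of $\Gamma_0$, and in the open set
\[
\mathcal U=\{z\in\operatorname{int}X,\ |w_j|<1\text{ for all }j\}.
\]
Then $\xi$ is isolated in its fiber of $(\pi,\eps):\Gamma\to\C^{n+1}$. A polynomial map from an irreducible $(n+1)$-dimensional variety to $\C^{n+1}$ is open at each isolated point of a fiber \cite[(3.10)]{mumford}. So the image of $\Gamma\cap\mathcal U$ contains a neighborhood of $(\pi(\xi),0)$. Restricting to real $\eps>0$ gives a cylinder in $\mathcal T(X)$.

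Conversely, suppose that $\mathcal T(X)$ contains a cylinder. Choose witnesses $\pi$ and $z=\zeta(c,\eps)$ of \eqref{eq:tube} semialgebraically. By Lemma~\ref{lem:cylinder}, on a smaller cylinder $U\times(0,\eps_0)$ the map $\zeta$ is $C^1$ and $\pi$ is constant. Fix $\eps<\eps_0$ and put $G=\pi J_\eps$. Since $G(\zeta(c,\eps))=c$, the square real matrices $DG$ and $D_c\zeta$ are inverse to each other. Solve
\[
\dot c=DG(\zeta(c,\eps))\,F(\zeta(c,\eps))
\]
from the center of $U$. Each component of the right side is some $F_i(\zeta)$, or some $g_{j+1}(\zeta)/\eps$ with $j<n$. These are bounded independently of $\eps$. Hence $c$ stays in $U$ on an interval $[0,T]$ with $T>0$ independent of $\eps$. There $z_\eps(t)=\zeta(c(t),\eps)$ solves $\dot z=F(z)$, lies in $X$, and satisfies $|g(z_\eps)|\leq\eps$. By the Arzel\`a--Ascoli theorem, some sequence with $\eps\to0$ converges to a solution in $X$ on which $g=0$. Its initial point lies in $W$.
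\end{pf}

\noindent\textit{Remark.} Take $n=1$ and $g=z^2$. For both $F=z$ and $F=1$, the polynomials $g_0,g_1$ vanish at the origin. For $F=z$, the values $z^2/\eps$ allowed by \eqref{eq:tube} fill a fixed disc. For $F=1$, the bound $|2z|\leq\eps$ shrinks both $z$ and $z^2/\eps$ to zero.

\section{Complexity of the invariance test}
The possibly large index $K$ occurs only in the proof of Theorem~\ref{thm:criterion}. To obtain an existential sentence, we must remove the limit $\eps\to0$ and the quantifier over a ball. The following standard tool is proved in Appendix~\ref{app:squaring}.

\begin{lem}[Repeated squaring]\label{lem:squaring}
From a short formula defining $\mathcal E\subseteq\R^N$, one can build in polynomial time circuits for:
\begin{enumerate}
\item[(a)] if $N=1$, a rational $\lambda_0>0$ such that $(0,\lambda_0]$ lies inside $\mathcal E$ or is disjoint from it;
\item[(b)] a polynomial curve $\gamma$ with $\gamma(0)=0$ such that, if $\mathcal E$ has empty interior, $\gamma(\lambda)\notin\mathcal E$ for all small $\lambda>0$.
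\end{enumerate}
\end{lem}

Koiran's translation argument \cite{koiran} replaces a ball by finitely many points.

\begin{lem}\label{lem:thick}
Let an existential formula define $\mathcal T\subseteq\R^N\times(0,\infty)$ with bounded projection to $\R^N$. One can construct in polynomial time an existential sentence that holds exactly when $\mathcal T$ is thick.
\end{lem}
\begin{pf}
Put $\mathcal T_0=\{c:(c,0)\in\overline{\mathcal T}\}$. Let $\mathcal E$ be the set of $(v_0,\dots,v_N)\in(\R^N)^{N+1}$ for which some $c$ has $c+v_i\in\mathcal T_0$ for every $i$. It has a short formula. Take $\gamma=(\gamma_0,\dots,\gamma_N)$ from Lemma~\ref{lem:squaring}(b), and consider the existential formula
\[
\Xi(\lambda,\eps):\quad\exists c\ \bigwedge_{i=0}^N\,(c+\gamma_i(\lambda),\eps)\in\mathcal T.
\]
If $\mathcal T$ is thick, then $\Xi$ holds for all small positive $\lambda,\eps$.

Suppose that $\mathcal T$ is not thick. Let $P$ be the product of the nonzero polynomials in a quantifier-free description of $\mathcal T$. On a cylinder without zeros of $P$ all their signs are constant, so that cylinder misses $\mathcal T$. Lemma~\ref{lem:cylinder} gives $\dim\mathcal T_0\leq N-1$. Therefore
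\[
\dim\mathcal E\leq N+(N+1)(N-1)<N(N+1),
\]
and $\gamma(\lambda)\notin\mathcal E$ for small $\lambda>0$. For each such $\lambda$, the formula $\Xi$ fails for all small $\eps$. Otherwise its bounded witnesses $c$ would have a limit point placing $\gamma(\lambda)$ in $\mathcal E$.

Apply Lemma~\ref{lem:squaring}(a) to the set of $\lambda$ for which $\Xi$ holds for all small $\eps$, obtaining $\lambda_0$. Apply it again to $\{\eps:\Xi(\lambda_0,\eps)\}$, obtaining $\eps_0$. The sentence is $\Xi(\lambda_0,\eps_0)$.
\end{pf}

\begin{thm}\label{thm:etr}
Given $F$, $g$ and an existential formula for $\mathcal I\subseteq\R^n$, deciding whether $W\cap\mathcal I\neq\emptyset$ is $\exists\R$-complete. Moreover, $W$ has a short formula.
\end{thm}
\begin{pf}
We have $g(\Phi_t(z))=\sum_jg_j(z)t^j/j!$. Thus $n$ Picard iterations in power series modulo $t^{n+1}$ give polynomial-size circuits for $g_0,\dots,g_n$. Encode $\pi$ by a zero-one matrix. An existential formula for $X$ then gives one for $\mathcal T(X)$ in polynomial time. Since $W$ is closed, Theorem~\ref{thm:criterion} shows that $z\in W$ exactly when $\mathcal T(X)$ is thick for every closed ball $X$ of positive radius about $z$. This is a short formula.

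Using slack variables, write $\mathcal I$ as a projection of a real algebraic set of polynomial description length. Append the extra variables to the state with derivative zero. We may thus assume that $\mathcal I$ is closed. Apply Lemma~\ref{lem:squaring}(a) to the condition that some $z\in W\cap\mathcal I$ has $\lambda^2\|z\|^2\leq1$. This lets us intersect $\mathcal I$ with a closed ball without changing the answer, so we may assume that $\mathcal I$ is compact.

Let $X_\delta\subseteq\C^n$ be the closed $\delta$-neighborhood of $\mathcal I$. If $W$ meets $\mathcal I$, then $\mathcal T(X_\delta)$ is thick for every $\delta>0$. Otherwise $W$ misses $X_\delta$ for small $\delta$, and $\mathcal T(X_\delta)$ is not thick. Lemma~\ref{lem:squaring}(a) supplies one $\delta$ that separates these cases, and Lemma~\ref{lem:thick} gives membership in $\exists\R$. Hardness holds already for $F=0$ and $\mathcal I=\R^n$.
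\end{pf}

\begin{thm}[Stability]\label{thm:stability}
Deciding GAS, and deciding LAS, are $\forall\R$-complete for rational systems \eqref{eq:class}. The same holds for rational polynomial fields given together with a rational polynomial promised to be a non-strict Lyapunov polynomial.
\end{thm}
\begin{pf}
Take $g=\dot V$, with $V=E$ for \eqref{eq:class}. Solutions are bounded in forward time. Along the solution from a nonzero real point of $W$, the value of $V$ is a positive constant, so this solution does not tend to zero. Conversely, every $\omega$-limit set lies in $W$ by LaSalle's principle. Hence GAS fails exactly when $W$ meets $\R^n\setminus\{0\}$, and Theorem~\ref{thm:etr} applies.

The same argument in small sublevel sets shows that LAS fails exactly when $W$ meets $\{z\in\R^n:0<\|z\|\leq\lambda\}$ for every $\lambda>0$. Lemma~\ref{lem:squaring}(a) reduces this to one value of $\lambda$, and Theorem~\ref{thm:etr} applies again. Both problems are $\forall\R$-hard for a subfamily of \eqref{eq:class} by \cite[Theorem~11]{source}.
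\end{pf}

The test extends to several fields $F_1,\dots,F_m$. Let $W^*$ be the common complex zero set of $g$ and all its iterated derivatives along these fields. Appendix~\ref{app:inputs} reduces this case to a single field.

\begin{thm}[Several fields]\label{thm:several}
Given $F_1,\dots,F_m$, $g$ and an existential formula for $\mathcal I\subseteq\R^n$, deciding whether $W^*\cap\mathcal I\neq\emptyset$ belongs to $\exists\R$.
\end{thm}

A control-affine polynomial system with polynomial output is \emph{observable} if any two distinct real states give different outputs under some piecewise constant input. A driftless system $\dot z=\sum_iu_iF_i(z)$ is \emph{controllable} if such inputs steer any point of $\R^n$ to any other. Input values are unrestricted.

\begin{cor}\label{cor:control}
For rational polynomial data, observability of control-affine systems and controllability of driftless systems are $\forall\R$-complete. Equality near $t=0$ of the polynomial outputs of two polynomial initial value problems with rational data belongs to $\exists\R$.
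\end{cor}
\begin{pf}
Iterated derivatives are Taylor coefficients along compositions of flows. So if $g$ is a sum of squares of real polynomials, a real point lies in $W^*$ exactly when these polynomials and all their iterated derivatives vanish there.

For observability, run two copies of the system, counting the drift as one of the fields. Let $g$ be the squared distance between the outputs, and let $\mathcal I$ be the set of distinct pairs. For initial value problems, use the same $g$ and a one-point set $\mathcal I$.

By the Chow--Rashevskii and Nagano theorems \cite{jurdjevic}, an analytic driftless system on $\R^n$ is controllable exactly when its fields and their iterated brackets span $\R^n$ everywhere. Lift $F_i$ to the field $(F_i,-DF_i^\top\eta)$ in the variables $(z,\eta)$. The derivative of $\eta^\top X(z)$ along this lift is $\eta^\top[F_i,X]$. Hence controllability fails exactly when $W^*$, for $g=\sum_i(\eta^\top F_i)^2$, has a real point with $\eta\neq0$.

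For hardness, let $P$ be a polynomial. The static system with state $(z,s)$ and output $(z,sP(z))$ is observable exactly when $P$ has no real zero. The same condition characterizes controllability of $\dot z=P(z)u$.
\end{pf}

\section{Quadratic realization of polynomial dynamics}
We turn to decay rates. Let $\Omega(x)$ be a skew-symmetric $d\times d$ matrix and $h(x)$ a vector, both with rational polynomial entries in $x\in\R^d$ and no constant terms. Assume that $h(x)\neq0$ for $x\neq0$. We build a system \eqref{eq:class} that, to high order near the origin, rotates $x$ by $\Omega(x)$ and loses energy at rate $\|h(x)\|^2\|x\|^2$.

Fix $m\geq3$. Let $A_0$ be the $m\times m$ matrix with $1$ on the superdiagonal, $-1$ on the subdiagonal and in position $(1,1)$, and zeros elsewhere. Then $A_0+A_0^\top=-2e_1e_1^\top$. The pair $(e_1^\top,A_0)$ is observable, so $A_0$ is Hurwitz. Write $\chi(s)=\det(sI-A_0)$ and $\Lambda(s)=\operatorname{adj}(sI-A_0)$. There are rational vectors $b,\hat b,e$ with
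\begin{equation}\label{eq:filter}
e_1^\top\Lambda b=s^{m-1},\qquad e_1^\top\Lambda\hat b=e^\top\Lambda b=\chi-s^m.
\end{equation}
Indeed, observability makes $b\mapsto e_1^\top\Lambda b$ a bijection onto the polynomials of degree below $m$, which gives $b$ and $\hat b$. Since $s^{m-1}$ is coprime to $\chi$, the pair $(A_0,b)$ is controllable, which gives $e$.

Let $\Delta$ bound the degrees in $\Omega$ and $h$. The state $z$ consists of $x$ and matrices $Y_l\in\R^{d\times m}$. There is one matrix $Y_\mu$ for each monomial $\mu$ of degree $1,\dots,\Delta$, with $b_\mu=b$. There is one matrix $Y_j$ for each component $h_j$, with $b_j=\hat b$.

Define linear functions of $z$ by $c_{x_i}=x_i$ and $c_\mu=(Y_{\mu'}e)_i$, using one fixed factorization $\mu=\mu'x_i$ for each monomial of higher degree. Replacing each $\mu$ by $c_\mu$ in $\Omega$ and $h_j$ gives a skew-symmetric matrix $S$ and scalars $c_j$, all linear in $z$. The system is
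\begin{equation}\label{eq:lift}
\begin{aligned}
\dot x&=Sx-\textstyle\sum_lc_lY_lb_l,\\
\dot Y_l&=SY_l+Y_lA_0^\top+c_l\,xb_l^\top.
\end{aligned}
\end{equation}

\begin{lem}\label{lem:gas}
System \eqref{eq:lift} has the form \eqref{eq:class} and is GAS.
\end{lem}
\begin{pf}
The cubic terms of $\dot E$ cancel, leaving
\begin{equation}\label{eq:loss}
\dot E=-\textstyle\sum_l\|Y_le_1\|^2.
\end{equation}
Along a solution, let $Q(t)$ be an orthogonal solution of $\dot Q=SQ$. In the rotating frame $Q^\top x$, $Q^\top Y_l$, the operator $\mathcal D=d/dt-S$ becomes $d/dt$. Each row $\eta^\top$ of $Q^\top Y_l$ solves $\dot\eta=A_0\eta+b_lu$, where $u$ is the corresponding entry of $c_lQ^\top x$. Hence \eqref{eq:filter} gives
\begin{equation}\label{eq:io}
\begin{aligned}
\chi(\mathcal D)\,Y_\mu e_1&=\mathcal D^{m-1}(c_\mu x),\\
\chi(\mathcal D)(Y_\mu e-c_\mu x)&=-\mathcal D^m(c_\mu x),\\
\chi(\mathcal D)(Y_je_1-c_jx)&=-\mathcal D^m(c_jx).
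\end{aligned}
\end{equation}

A solution in an $\omega$-limit set is bounded on all of $\R$ and has $Y_le_1=0$ for all $l$. In the rotating frame, the first identity makes $c_\mu x$ a bounded polynomial in $t$, hence constant. So is each linear combination $c_jx$. The other two right sides then vanish. An unforced Hurwitz equation has no nonzero solution bounded on $\R$, so $Y_\mu e=c_\mu x$ and $c_jx=0$. Induction on the degree gives $c_\mu=\mu(x)$. Thus $h_j(x)x=0$ for all $j$, and $x=0$. Each $Q^\top Y_l$ now solves an unforced Hurwitz equation and vanishes too. Every $\omega$-limit set is therefore $\{0\}$, and \eqref{eq:loss} gives Lyapunov stability.
\end{pf}

The next estimate covers arbitrary initial values of the matrices $Y_l$. Its constants depend only on system \eqref{eq:lift}.

\begin{lem}[Tracking]\label{lem:track}
Let $r$ be small, and let a solution of \eqref{eq:lift} satisfy $r/2\leq\|z\|\leq r$ on $[0,T]$. On $[r^{-1/2},T]$, the direction $\theta=x/\|x\|$ is defined and
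\begin{align}
\|x\|^2&=\|z\|^2+O(r^4),\label{eq:norm}\\
\dot\theta&=\Omega(x)\theta+O(r^{m-1}),\label{eq:direction}\\
\dot E&=-\|h(x)\|^2\|x\|^2+O(r^m).\label{eq:energy}
\end{align}
\end{lem}
\begin{pf}
Put $\tau=r^{-1/2}/(m+1)$. After time $\tau$, a bounded transient of a fixed Hurwitz equation is smaller than every power of $r$. We claim that $z^{(j)}=O(r^{j+1})$ on $[j\tau,T]$ for $j\leq m$. This holds for $j=0$. If it holds up to order $j$, then the $j$th time derivative of the quadratic part of \eqref{eq:lift} is $O(r^{j+2})$. This bounds $x^{(j+1)}$. Also, $Y_l^{(j)}$ solves a Hurwitz equation with forcing $O(r^{j+2})$. After a further time $\tau$, both $Y_l^{(j)}$ and $Y_l^{(j+1)}$ are $O(r^{j+2})$, proving the claim. The case $j=0$ gives $Y_l=O(r^2)$ and \eqref{eq:norm}.

Since $S$ is linear in $z$, the claim yields $\mathcal D^j(c_lx)=O(r^{j+2})$ for $j\leq m$. In the rotating frame, \eqref{eq:io} are Hurwitz equations with bounded initial data and forcing $O(r^m)$. After one more time $\tau$, the vectors $Y_\mu e_1$, $Y_\mu e-c_\mu x$ and $Y_je_1-c_jx$ are $O(r^m)$. Induction on the degree gives $c_\mu=\mu(x)+O(r^m)$. Hence $S=\Omega(x)+O(r^m)$, and \eqref{eq:loss} gives \eqref{eq:energy}.

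It remains to control the terms $c_lY_lb_l$ in $\dot x$. Place $x$ and all the $Y_l$ side by side in one matrix. In the rotating frame, all its rows solve the same linear equation, with coefficient matrix $\operatorname{diag}(0,A_0,\dots,A_0)+O(r)$. The exterior product of two rows solves a linear equation whose matrix is within $O(r)$ of a constant matrix. The eigenvalues of that constant matrix are sums of two eigenvalues of $\operatorname{diag}(0,A_0,\dots,A_0)$ with distinct indices. Since zero is a simple eigenvalue, these sums have negative real part. All $2\times2$ minors therefore decay at a uniform exponential rate. As $\|x\|\geq r/3$ on $[r^{-1/2},T]$, every column of $Y_l$ is there within $O(r^m)$ of the line $\R x$. Multiples of $x$ do not change $\theta$, which proves \eqref{eq:direction}.
\end{pf}

\section{Undecidability of decay rates}
For a homogeneous cubic field $H$ on $\R^N$, put
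\[
a(u)=u^\top H(u),\qquad R(u)=\|u\|^2H(u)-a(u)u.
\]
The flow $\Psi_s$ of $R$ preserves $\|u\|$. Let $a_*$ be the maximum mean of $a$ over $\Psi$-invariant probability measures on the unit sphere. We use two results of Shevchenko, Liu and Liu \cite[Lemma~4.1 and Theorem~1.1]{sll}. First, $H$ is GAS exactly when $a_*<0$. Second, for some fixed $N$, the rational GAS fields $H$ form a many-one complete recursively enumerable set. Fix this $N$. After a positive rational rescaling, the absolute values of the coefficients of $H$ sum to at most $1/4$, so $|a|\leq1/4$ on the unit sphere.

Fix $k\geq3$ and $d=N+7$. Where $x_0\neq0$, write $x=(x_0,x_0v)$ with
\[
v=(u,\alpha,\beta,\sigma,p,w)\in\R^N\times\R^3\times\C\times\R.
\]
Let $G(v,x_0)$ be the right side of
\begin{align}
&u'=\sigma R(u),\quad\alpha'=\sigma\alpha,\notag\\
&\beta'=-\sigma\beta,\quad\sigma'=\beta^2-\alpha^2,\label{eq:base}\\
&p'=\mathrm i\,x_0^2\bigl(1-\re p-a(u)-x_0\bigr)p,\label{eq:clock}\\
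&w'=-w\re p+x_0^{2k}.\label{eq:trigger}
\end{align}
System \eqref{eq:base} moves $u$ back and forth along an orbit of $R$. The clock $p$ keeps turning if $a_*<0$, and otherwise it can stall. When it turns, $\re p$ changes sign and the small source in \eqref{eq:trigger} is amplified. We arrange for large $w$ to cause dissipation.

Since $G$ has degree at most six in $v$, the field $f(x)=(0,x_0^7G)$ is polynomial. Let $q(x)$ be the five quadratic forms obtained by multiplying
\[
\|u\|^2-1,\quad\alpha^2+\beta^2+\sigma^2-1,\quad|p|^2-1,\quad\alpha\beta,\quad w^2
\]
by $x_0^2$. The five displayed functions have a compact common zero set $\Sigma$, on which $\|v\|^2=3$. The map $q$ has no nonzero root with $x_0=0$. We apply \eqref{eq:lift} with $m\geq4k+9$ to
\[
\Omega=fx^\top-xf^\top,\qquad h=\bigl(q(x),\|x\|^{2k}\bigr).
\]
Here $\Omega=O(\|x\|^8)$ and $\Omega x=\|x\|^2f-(f^\top x)x$. Define slow time by $ds=\|x\|^2x_0^6\,dt$, and let primes denote $d/ds$. In the setting of Lemma~\ref{lem:track}, while $\|v\|\leq2$, the ratio $ds/dt$ has order $r^8$ and
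\begin{equation}\label{eq:slow}
v'=G(v,x_0)+O(r^{m-9}),\qquad x_0^2=\frac{\|x\|^2}{1+\|v\|^2}.
\end{equation}
When $|p|$ is near one, a continuous argument $\psi$ of $p$ satisfies
\begin{equation}\label{eq:phase}
\psi'=x_0^2\bigl(1-\re p-a(u)-x_0\bigr)+O(r^{m-9}).
\end{equation}

\begin{lem}[Upper bounds]\label{lem:upper}
We always have $M_t=O(t^{-1/(2k)})$. If $a_*<0$, then $M_t=O(t^{-1/5})$.
\end{lem}
\begin{pf}
By GAS, all unit initial states enter any small ball within a common time. Suppose that every solution of small initial norm $r$ reaches norm $(1-\delta)r$ within time $O(r^{-\kappa})$, for fixed $\delta,\kappa>0$. Summing a geometric series then gives $M_t=O(t^{-2/\kappa})$. By \eqref{eq:energy} and the last component of $h$, this holds with $\kappa=4k$. We prove it with $\kappa=10$ when $a_*<0$.

Let $\Sigma_0$ be the projection of $\Sigma$ to the variables of \eqref{eq:base}. It is compact and invariant. Along each orbit in it, either $\alpha=0$ and $\sigma'=1-\sigma^2$, or $\beta=0$ and $\sigma'=\sigma^2-1$. Its invariant probability measures are therefore carried by $\sigma=\pm1$, where $u'=\pm R(u)$. Each gives $a$ a mean of at most $a_*$. Hence there is $s_1>0$ such that $a$ has mean below $3a_*/4$ on every orbit segment of length $s_1$ in $\Sigma_0$. Otherwise a limit of empirical measures would have mean above $a_*$.

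Fix a small $\delta>0$, depending on $s_1$ and $a_*$. Suppose that $(1-\delta)r\leq\|z\|\leq r$ on $[0,T]$, where $T=C_1r^{-10}$, the constant $C_1$ is large and $r$ is small. Below, $c$ and $C$ denote positive constants independent of $r$ and $C_1$.

On $[r^{-1/2},T-r^{-5}]$, the point $v$ is defined and lies within $\delta$ of $\Sigma$. If this failed at some time, compactness would give $\|q(\theta)\|\geq c$ there. Since $\dot\theta=O(r^8)$, we would have $\|q(\theta)\|\geq c/2$ for the next $r^{-5}$ time units. By \eqref{eq:energy}, the energy would fall by an amount of order $r^6r^{-5}$, which exceeds $r^2$.

On this interval $x_0^2=(1+O(\delta))r^2/4$ and $1-\re p\geq-\delta$. By continuous dependence and the choice of $\delta$, the mean of $a$ over each slow interval of length $s_1$ is below $a_*/2$. Thus \eqref{eq:phase} gives
\begin{equation}\label{eq:turn}
|\psi'|\leq Cr^2,\qquad \psi(s+\ell)-\psi(s)\geq cr^2\ell-Cr^2
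\end{equation}
for $\ell\geq0$. The available slow time has order $C_1r^{-2}$. Put $\ell=r^{-2}/C$. For large $C_1$ there is a time $s_0$, at least $\ell$ from both ends, with $\psi(s_0)\in\pi/2+2\pi\mathbb Z$.

For $|s-s_0|\leq\ell$ we have $|\psi-\psi(s_0)|\leq1$ and $\re p=-|p|\sin(\psi-\psi(s_0))$. Let $I(s)=\int_{s_0}^s\re p$. Then \eqref{eq:turn} gives $I(s_0\pm\ell)\leq-cr^{-2}$, while $I\geq-2$ for $|s-s_0|\leq1$. By \eqref{eq:trigger} and \eqref{eq:slow},
\[
(e^Iw)'=e^I\bigl(x_0^{2k}+O(r^{m-9})\bigr)\geq cr^{2k}e^I.
\]
Integrating over $[s_0-\ell,s_0+\ell]$ and using $|w|\leq1$ gives $r^{2k}\leq Ce^{-c/r^2}$. This is false for small $r$.
\end{pf}

\begin{lem}[Lower bounds]\label{lem:lower}
There is $C_0$, depending only on $N$, such that for $m\geq C_0k$ we have $M_t\geq ct^{-1/5}$ for some $c>0$ and all large $t$. If also $a_*\geq0$, then $M_t\geq ct^{-1/(2k)}$ for all large $t$.
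\end{lem}
\begin{pf}
Since $\Phi_t$ is an open map, $M_t$ is also the maximum of $\|\Phi_t\|^2$ over the unit ball. Put $T=\delta r^{-4k}$ if $a_*\geq0$, and $T=\delta r^{-10}$ otherwise, with $\delta>0$ small and fixed. It suffices to find, for every small $r$, a solution with $\|z(0)\|=r$ and $\|z(T)\|\geq r/2$. In this proof, $C$ denotes constants depending only on $N$.

\emph{A periodic orbit.} Put $\eps=r^{2k}$. Consider the curve $\alpha\beta=\eps$, $\alpha>0$, on the sphere $\alpha^2+\beta^2+\sigma^2=1$. It is parametrized by
\begin{equation}\label{eq:curve}
\begin{aligned}
(\alpha-\beta,\sigma)&=\sqrt{1-2\eps}\,(\sin\vartheta,\cos\vartheta),\\
\alpha+\beta&=\sqrt{(\alpha-\beta)^2+4\eps},
\end{aligned}
\end{equation}
and \eqref{eq:base} gives $\vartheta'=\alpha+\beta$. Its period $P$ therefore satisfies $1\leq P\leq C\log(1/\eps)$. Since $(\log\alpha)'=\sigma$, each unit vector $u_0$ gives a $P$-periodic orbit $\mathcal O$ of \eqref{eq:base} with $u=\Psi_{\log\alpha}(u_0)$. Averaging $\int_0^Pa\,ds$ over $u_0$ with a maximizing invariant measure gives $Pa_*$. If $a_*\geq0$, choose $u_0$ with $\int_0^Pa\,ds\geq0$. Otherwise choose any unit $u_0$.

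\emph{The initial state.} Start from $x=r\theta_0$ and $Y_l=0$, with $\|\theta_0\|=1$, and put $t_0=r^{-1/2}$. Since $\dot x=O(r^2)$, we have $x(t_0)=r\theta_0+O(r^{3/2})$. The continuous map $\theta_0\mapsto\theta(t_0)$ of the sphere is close to the identity, so it has degree one and is onto. Choose $\theta_0$ so that at time $t_0$ we have $x_0>0$, $(u,\alpha,\beta,\sigma)\in\mathcal O$, $p=1$ and $w=0$. Set $s=0$ and $\psi=0$ at that time.

\emph{Staying near the orbit.} Consider the maximal interval $[t_0,T']$ with $T'\leq T$ on which
\begin{equation}\label{eq:boot}
\|z\|\geq r/2,\quad\|v\|\leq2,\quad\alpha\geq\eps/4,\quad\re p\geq1/2.
\end{equation}
We show that all four inequalities are strict there, so that $T'=T$. The quantities
\[
\|u\|^2,\quad\alpha^2+\beta^2+\sigma^2,\quad\alpha\beta,\quad|p|^2,\quad\Psi_{-\log\alpha}(u)
\]
are conserved by $G$. Their gradients are at most $\eps^{-C}$ under \eqref{eq:boot}, and the elapsed slow time is at most $r^{-4k}$. By \eqref{eq:slow}, they change by $O(r^{m-Ck})$. By \eqref{eq:curve}, the point $(u,\alpha,\beta,\sigma)$ stays within $O(r^{m/2-Ck})$ of $\mathcal O$. Over one period, Gr\"onwall's inequality costs a further factor $e^{CP}\leq r^{-Ck}$. For $C_0$ large enough, the conserved quantities therefore change by $O(r^{2k+1})$. If $a_*\geq0$, we also obtain
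\begin{equation}\label{eq:mean}
\int_s^{s+P}a\geq-r^2
\end{equation}
on every slow interval of length $P$.

Since $\re p\geq1/2$, equation \eqref{eq:trigger} gives $w=O(r^{2k})$. Thus $\|v\|^2=3+O(r^2)$, $\alpha>\eps/2$ and $q(x)=O(r^{2k+2})$. By \eqref{eq:energy}, $\dot E=O(r^{4k+2})$, so $\|z\|>3r/4$ if $\delta$ is small.

\emph{The clock.} Since $\cos1>1/2$, it remains to show that $|\psi|\leq1$. If $T=\delta r^{-10}$, then \eqref{eq:phase} gives $\psi=O(\delta)$, as required.

Now let $a_*\geq0$. At $\psi=-1$ we have $\psi'>0$, because $1-\cos1>1/4$. Hence $\psi\geq-1$. On a slow interval of length $P$, the phase varies by $O(r^2P)$. The relative change of $E$ there is $O(r^{4k-8}P)=O(r^2)$. By \eqref{eq:norm} and \eqref{eq:slow}, $x_0=\bar x_0(1+O(r^2))$ on that interval, for a constant $\bar x_0\geq r/5$. If $\psi$ vanishes somewhere on it, then $1-\re p=O(r^2)$ throughout. By \eqref{eq:phase} and \eqref{eq:mean}, the increment of $\psi$ over the interval is then at most
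\[
\bar x_0^2P\bigl(-\bar x_0+O(r^2)\bigr)<0.
\]
Induction gives $\psi(jP)\leq0$ at all multiples of $P$ in the range: either $\psi$ stays negative on the next interval, or it vanishes there and its increment is negative. Thus $\psi\leq O(r^2P)<1$.
\end{pf}

\begin{thm}[Decay rates]\label{thm:rate}
For every integer $k\geq3$ there are a dimension $n$ and a computable family of rational GAS systems \eqref{eq:class} on $\R^n$ such that each member satisfies
\[
M_t\asymp t^{-1/5}\qquad\text{or}\qquad M_t\asymp t^{-1/(2k)},
\]
and no algorithm decides which. Consequently, for no constant $\rho\geq1$ does an algorithm return a number in $[\nu/\rho,\rho\nu]$ for every rational GAS system \eqref{eq:class} with $0<\nu<\infty$.
\end{thm}
\begin{pf}
Fix an integer $m\geq\max(4k+9,C_0k)$ and a degree bound $\Delta$ valid for all $H$. System \eqref{eq:lift} is computable from $H$, and its dimension depends only on $k$ and $N$. It is GAS by Lemma~\ref{lem:gas}. By Lemmas~\ref{lem:upper} and~\ref{lem:lower}, the first rate holds when $H$ is GAS and the second holds otherwise. These cases cannot be decided \cite{sll}. If $2k/5>\rho^2$, comparing a $\rho$-approximation of $\nu$ with a fixed rational threshold would decide them.
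\end{pf}

\section{Conclusion}
For dissipative quadratic systems, deciding whether all energy is eventually lost is exactly as hard as deciding that a polynomial has no real zero. The power law governing that loss cannot be computed, even approximately. Adding to the input any certificate that can be computed from the system does not change the second conclusion.

\noindent\textbf{Future work.} We do not know whether Theorem~\ref{thm:etr} extends to implicit differential-algebraic equations. Nor do we know whether Theorem~\ref{thm:rate} holds for symmetric $A$ or in small dimension.

\appendices
\section{Quantifier elimination and small parameters}\label{app:squaring}
We prove Lemma~\ref{lem:squaring}. Consider a formula with quadratic atoms and a bounded number of quantifier blocks. It has a quantifier-free equivalent in which the number of integer polynomials, their degrees and their coefficient bit lengths are at most $2^L$, where $L\geq1$ is a fixed polynomial in the formula length \cite[Chapter~14]{bpr}. We use only this bound and never compute the equivalent formula.

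For (a), Cauchy's bound shows that no nonzero polynomial in this description has a root in $(0,\lambda_0]$, where $\lambda_0=2^{-2^{L+2}}$. Membership in $\mathcal E$ is therefore constant on that interval. The number $\lambda_0$ takes $L+2$ squarings.

For (b), let $P$ be the product of the nonzero polynomials in the description. Its degree is below $D=2^{2L+1}$. If $\mathcal E$ has empty interior, then $P$ vanishes on $\mathcal E$. Take
\[
\gamma(\lambda)=\bigl(\lambda,\lambda^D,\dots,\lambda^{D^{N-1}}\bigr),
\]
which takes $O(NL)$ squarings. Distinct monomials of $P$ become distinct powers of $\lambda$. Hence $P\circ\gamma$ is nonzero and has finitely many roots.

\section{Reduction to a single polynomial input}\label{app:inputs}
We prove Theorem~\ref{thm:several}. Add variables $U=(u^0,\dots,u^n)$ with $u^j\in\C^m$, and consider the single field
\[
\dot z=\sum_iu_i^0F_i(z),\qquad\dot u^j=u^{j+1}\ (j<n),\qquad\dot u^n=0.
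\]
Let $\widetilde W$ be the set $W$ for this field and $g$. It contains $W^*\times\C^{m(n+1)}$. We claim that its fiber over $U$ equals $W^*$ for all $U$ outside a proper algebraic subset.

As in Theorem~\ref{thm:criterion}, the field is tangent to each irreducible component $Z$ of $\widetilde W$. It suffices to treat components whose projection to the $U$-space is dense. Let $Z_j$ be the closure of the projection of $Z$ to $(z,u^0,\dots,u^{j-1})$, and put $d_j=\dim Z_j-jm$. Then
\[
n\geq d_0\geq d_1\geq\dots\geq d_{n+1}\geq0.
\]
So $d_j=d_{j+1}$ for some $j\leq n$, which means $Z_{j+1}=Z_j\times\C^m$.

Suppose that $j\geq1$ and that a polynomial $P$ vanishes on $Z_j$. Its derivative along the field vanishes on $Z_{j+1}$ and is affine in $u^j$, with linear coefficients $\partial P/\partial u_i^{j-1}$. These coefficients therefore vanish on $Z_j$. The ideal of $Z_j$ is thus closed under these partial derivatives, and $Z_j=Z_{j-1}\times\C^m$. Descending gives $Z_1=Z_0\times\C^m$. The same argument now shows that the ideal of $Z_0$ is closed under differentiation along each $F_i$. It contains $g$, so $Z_0\subseteq W^*$. This proves the claim.

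Let $\mathcal E$ be the set of real $U$ for which some real $z,U'$ satisfy $(z,U)\in\widetilde W$ and $(z,U')\notin\widetilde W$. It has a short formula by Theorem~\ref{thm:etr}, and empty interior by the claim. Parts (b) and (a) of Lemma~\ref{lem:squaring}, in that order, give a circuit for a rational point $U^\circ\notin\mathcal E$.

If $z$ is real and $(z,U^\circ)\in\widetilde W$, then $(z,U')\in\widetilde W$ for every real $U'$. Some real $U'$ lies outside the exceptional algebraic subset, so $z\in W^*$. Hence $W^*$ meets $\mathcal I$ exactly when $\widetilde W$ meets $\mathcal I\times\{U^\circ\}$, and Theorem~\ref{thm:etr} applies.

\end{document}
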